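\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\bd}{\mbox{blk-diag}}
\allowdisplaybreaks

\begin{document}
\title{Superpolynomially Long Trajectories of Oja's Component Flow for Non-Symmetric Matrices with Real Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a spectral gap condition, the Oja flow converges exponentially to the $r$-dimensional dominant invariant subspace of a general $n\times n$ matrix for almost all initial values, just as it does for a symmetric matrix. This study shows that the analogy fails for the transient, even when all eigenvalues are real and simple. We measure the transient by the length of the trajectory, which no tuning of the rate parameter can change. For $r=\lfloor n/4\rfloor$, we construct such matrices for which a uniformly random initial value produces, with probability at least $1-1/n$, a trajectory of length at least $n^{(1/4-o(1))\log_2 n}$. This trajectory passes close to as many mutually distant equilibria. Conversely, for diagonalizable matrices with real eigenvalues, the length is at most a polynomial in $n$ times $1+\log\kappa$, where $\kappa$ is the eigenvector condition number. The exponent of this factor cannot be lowered below $1/2$. We also prove that the worst-case length over the similarity class of any real matrix $A$ is exactly $\pi$ times the supremum over $B,C$ of the number of sign changes of $\det(C\e^{At}B)$. As applications, we obtain limits on rate scheduling and count the breakdowns of two-sided Oja-flow model reduction.
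\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ominant} invariant subspaces are used to reduce models and to design low-rank filters and controllers. Component flows compute these subspaces by integrating a matrix differential equation. The cost of doing so depends on the final rate of convergence and also on the route that the solution takes before this rate applies. For non-symmetric matrices the rate is now known. This paper studies the route.

\subsection{Background of the Problem}

For $A\in\R^{n\times n}$ and $1\le r<n$, the {\em Oja flow} \cite{oja,yan} is
\begin{align}
\varepsilon\frac{d}{dt}U=(I_n-UU^\top)AU,\quad U(0)=U_0\in\St(r,n), \label{eq:oja}
\end{align}
where $\St(r,n):=\{X\in\R^{n\times r}\mid X^\top X=I_r\}$ and $\varepsilon>0$ sets the rate. Tsuzuki and Ohki \cite{TO} proved that, under a gap condition, almost every solution converges to the dominant invariant subspace with an exponent given by the gap. Neither conclusion depends on the symmetry of $A$. They named acceleration of the flow as a direction for further work.

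We ask whether their result can be strengthened to a bound on the whole transient. Elapsed time is an unsuitable measure because it is proportional to $\varepsilon$. We use the {\em length}
\begin{align*}
L(A,U_0):=\int_0^\infty\Big\|\frac{d}{dt}U(t)\Big\|_F\,dt ,
\end{align*}
which is unchanged by the choice of $\varepsilon$, by positive scaling of $A$, and by the shift $A\to A+aI_n$.

Complex eigenvalues make the length large for a trivial reason. For $r=1$ and a normal matrix with eigenvalues $1,\pm\mathrm{i}\omega$, a generic solution spirals, and its length is unbounded as $\omega\to\infty$. The question therefore concerns real eigenvalues, for which no mode oscillates. Let $L^*(n,r)$ be the supremum of $L(A,U_0)$ over all $A$ with real eigenvalues and all $U_0\in\St(r,n)$.

Several special cases suggest that $L^*(n,r)$ is polynomial in $n$. As shown below, the length is polynomially bounded if $A$ is symmetric. It is at most $\pi r(n-r)$, however non-normal $A$ is, if $r=1$ or if the eigenvalues are distinct and equally spaced. Our main result is that no polynomial bound holds in general.

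\subsection{Related Work}

The symmetric Oja flow was analyzed in \cite{yan}, and the phase portrait of the underlying Riccati equation in \cite{shayman}. Exponential convergence for general matrices is due to \cite{TO} and Kuo et al.\ \cite{kuo}. Ohki \cite{ohki} recently studied reduced models computed at finite times and gave a two-state example in which the reduction breaks down once. To our knowledge, the dependence of the length on the dimension has not been studied for non-symmetric matrices.

Length is an established measure of complexity for gradient flows \cite{gupta} and for analog computation \cite{bournez}. The closest analogue of our main result is the long central path of Allamigeon et al.\ \cite{abgj}, which also arises from a piecewise linear limit. We build on three further lines of work.
\begin{enumerate}
\item The length of a spherical curve is $\pi$ times the mean number of its intersections with a random hyperplane through the origin \cite{EK}. This is the case $r=1$ of the inequality that we prove in Lemma~\ref{lem:crofton}.
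\item A shortest path in an $n$-vertex graph whose weights are affine in a parameter can change $n^{\Omega(\log n)}$ times. This is due to Carstensen \cite{carstensen}, with refinements in \cite{MS,GR} and algebraic consequences in \cite{HY}. Lemma~\ref{lem:counter} adapts their recursion. The constructions in \cite{MS,GR} use three copies per level and weights of $O(\log^3n)$ bits. Ours uses two copies and $O(\log^2n)$ bits, which gives the constants $1/4$ and $1/2$ in our results. Path sequences that double in depth at each level, without weights realizing them, appear in \cite[Thm.~6]{GR}.
\item Koiran \cite{koiran} and Tavenas \cite{tavenas} showed that upper bounds on real zeros imply lower bounds for the permanent. Proposition~\ref{prop:barrier} uses their argument. A disproof of Koiran's real $\tau$-conjecture appeared recently \cite{tau}. We do not use it, and we claim no record for real zeros of arithmetic circuits.
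\end{enumerate}

\subsection{Contributions}

This paper establishes the following results.
\begin{enumerate}
\item An exact formula (Theorem~\ref{thm:exact}). Over the similarity class of any real matrix, the worst-case length is $\pi$ times a count of sign changes of impulse response determinants.
\item A superpolynomial lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). For $r=\lfloor n/4\rfloor$, there are triangular matrices with distinct real eigenvalues for which most initial values give length at least $n^{(1/4-o(1))\log_2n}$.
\item An upper bound (Theorem~\ref{thm:upper}). For diagonalizable matrices with real eigenvalues, the length is at most $n^{O(1)}(1+\log\kappa)$, for every initial value and without a gap condition. The infimum of the admissible exponents of $1+\log\kappa$ lies in $[1/2,1]$.
\item Applications. For the matrices in 2), no rate schedule of bounded speed settles in polynomial time, and two-sided model reduction from independent random initial values breaks down superpolynomially often on average.
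\end{enumerate}
The matrices in 2) are extremely ill-conditioned, and 3) shows that they must be.

\subsection{Organization and Notation}

Section~\ref{sec:summary} collects the known results that we use. Section~\ref{sec:main} proves the formula and the two bounds, and Section~\ref{sec:app} gives the applications.

\subsubsection*{Notation}
$\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. For $Y$ of full column rank, $Y^+:=(Y^\top Y)^{-1}Y^\top$. We write $P(t):=U(t)U(t)^\top$ and $\nu:=r(n-r)$. If $A$ is diagonalizable over $\R$, then $\kappa(A)$ is the infimum of $\|\Psi\|\|\Psi^{-1}\|$ over its real eigenvector matrices $\Psi$. A Gaussian matrix has independent standard normal entries, and $\mathbf 1[\cdot]$ is an indicator. The number of sign changes of a function $f$ on an interval $J$, denoted $\mathrm{sc}(f;J)$, is the supremum of the integers $k\ge0$ for which there are $t_0<\dots<t_k$ in $J$ with $f(t_{i-1})f(t_i)<0$ for $1\le i\le k$. Except in Section~\ref{sec:rate}, we set $\varepsilon=1$.

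\section{Summary of Existing Results}
\label{sec:summary}

\subsection{Convergence on the Stiefel Manifold}

Order the eigenvalues of $A$ by decreasing real part.

\begin{prop}[{\cite[Thms.~12 and 17]{TO}, \cite{kuo}}]\label{prop:TO}
If $\mathrm{Re}\,\lambda_r>\mathrm{Re}\,\lambda_{r+1}$, then for almost all $U_0$ the solution of \eqref{eq:oja} converges to a basis of the invariant subspace of $\lambda_1,\dots,\lambda_r$. The convergence is exponential with every exponent smaller than $\mathrm{Re}(\lambda_r-\lambda_{r+1})$.
\end{prop}

Every solution remains on $\St(r,n)$ and satisfies $U^\top\dot U=0$. Hence
\begin{align}
\|\dot P\|=\|\dot U\|\le\|\dot U\|_F. \label{eq:Pspeed}
\end{align}
Moreover, $\frac{d}{dt}(\e^{-At}U)=-(\e^{-At}U)U^\top AU$, so
\begin{align}
U(t)=\e^{At}U_0R(t),\qquad \det R(t)>0. \label{eq:span}
\end{align}

\subsection{Oriented Subspaces and Gaussian Matrices}

For a full-rank $Y=[y_1,\dots,y_r]\in\R^{n\times r}$, let $\xi(Y)$ be the unit vector in the direction of $y_1\wedge\dots\wedge y_r$. It is unchanged when $Y$ is multiplied on the right by a matrix of positive determinant. We use the standard identities $\langle\xi(U),\xi(V)\rangle=\det(U^\top V)$ for $U,V\in\St(r,n)$ and
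\begin{align}
\Big\|\frac{d}{dt}\xi(Y)\Big\|=\|(I_n-YY^+)\dot YY^+\|_F. \label{eq:speed}
\end{align}
Let $\len(Y;J)$ be the integral of \eqref{eq:speed} over $J$. By \eqref{eq:span},
\begin{align}
L(A,U_0)=\len(\e^{At}U_0;[0,\infty)). \label{eq:Llen}
\end{align}

\begin{prop}[{see \cite[Ch.~11]{odonnell}}]\label{prop:gauss}\
\begin{enumerate}
\item (Hermite expansion) Let $\varphi:\R^{r\times r}\to\R$ be bounded and measurable. Let $X,X'$ be jointly normal Gaussian matrices whose entry pairs $(X_{ji},X'_{ji})$ are independent and have correlation $\sigma_i$. Then
\begin{align*}
\E[\varphi(X)\varphi(X')]=\sum_{k_1,\dots,k_r\ge0}\omega_k\,\sigma_1^{k_1}\cdots\sigma_r^{k_r},
\end{align*}
where the $\omega_k\ge0$ are summable and depend only on $\varphi$.
\item (Sheppard's formula) Two jointly normal standard variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$.
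\end{enumerate}
\end{prop}

\section{Length Analysis for Oja Flow}
\label{sec:main}

We first identify the worst-case length with a count of sign changes. We then construct the long trajectories and show that ill-conditioning is necessary for them. Finally, we discuss upper bounds in terms of the dimension alone.

\subsection{Exact Formula for the Worst-Case Length}

\begin{lemma}\label{lem:crofton}
Let $Y(t)\in\R^{n\times r}$ be continuously differentiable and of full rank on an interval $J$, and let $G\in\R^{r\times n}$ be Gaussian. Then
\begin{align*}
\len(Y;J)\le\pi\,\E\big[\mathrm{sc}(\det(GY);J)\big].
\end{align*}
\end{lemma}

\begin{proof}
We first show that if $U,V\in\St(r,n)$ and $\varrho:=\det(U^\top V)>0$, then
\begin{align}
\Pr\{\det(GU)\det(GV)<0\}\ge\pi^{-1}\arccos\varrho. \label{eq:two}
\end{align}
We may assume $\varrho<1$. The two orthogonal factors in a singular value decomposition of $U^\top V$ have equal determinants. Absorbing them into $U$ and $V$, we may assume $U^\top V=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_i\in(0,1]$.

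Apply Proposition~\ref{prop:gauss} to $X=GU$, $X'=GV$, and $\varphi=\mathrm{sgn}\det$, and call the resulting series $\Phi(\sigma_1,\dots,\sigma_r)$. Write $\sigma_i=\varrho^{\vartheta_i}$, where $\vartheta_i\ge0$ and $\sum_i\vartheta_i=1$. The weighted arithmetic--geometric mean inequality gives $\prod_i\sigma_i^{k_i}\le\sum_i\vartheta_i\varrho^{k_i}$. Therefore,
\begin{align*}
\Phi(\sigma_1,\dots,\sigma_r)\le\sum_{i=1}^r\vartheta_i\,\Phi(1,\dots,1,\varrho,1,\dots,1),
\end{align*}
with $\varrho$ in position $i$. Each value of $\Phi$ on the right describes two matrices that share all columns but one. Given the shared columns, the determinant is almost surely a nonzero linear function of the remaining column. By Sheppard's formula, each such value equals $1-\frac2\pi\arccos\varrho$. This proves \eqref{eq:two}.

Now take a fine partition of a compact subinterval of $J$ and sum \eqref{eq:two} over consecutive points. The sum of the angles between consecutive values of $\xi(Y)$ is at most $\pi\,\E[\mathrm{sc}(\det(GY);J)]$. Refining the partition and exhausting $J$ completes the proof.
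\end{proof}

Define the similarity invariant
\begin{align*}
Z_r(A):=\sup_{B\in\R^{n\times r},\ C\in\R^{r\times n}}\mathrm{sc}\big(\det(C\e^{At}B);[0,\infty)\big).
\end{align*}

\begin{thm}\label{thm:exact}
For every $A\in\R^{n\times n}$ and $1\le r<n$,
\begin{align*}
\sup_{\det S\ne0}\ \sup_{U_0\in\St(r,n)}L(SAS^{-1},U_0)=\pi Z_r(A),
\end{align*}
where $S$ is real and both sides may be infinite. If all eigenvalues of $A$ are real, then $Z_r(A)\le\binom nr-1$.
\end{thm}

\begin{proof}
For every $G$, the function $\det(GS\e^{At}S^{-1}U_0)$ has at most $Z_r(A)$ sign changes. Lemma~\ref{lem:crofton} and \eqref{eq:Llen} give the upper bound.

Conversely, suppose that $\det(C\e^{At}B)$ alternates in sign at $t_0<\dots<t_k$, with $k\ge1$. Then $B$ and $C$ have rank $r$. Choose $C'$ such that
\begin{align*}
S_\eta:=\begin{bmatrix}C\\ \eta C'\end{bmatrix}
\end{align*}
is invertible for $\eta>0$. Start the flow for $S_\eta AS_\eta^{-1}$ at a point with $\xi(U_0)=\xi(S_\eta B)$. As $\eta\to0$,
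\begin{align*}
\xi(U(t_i))&=\xi(S_\eta\e^{At_i}B)\\
&\to\mathrm{sgn}\det(C\e^{At_i}B)\;e_1\wedge\dots\wedge e_r.
\end{align*}
Consecutive limits are antipodal on the unit sphere. Hence the length is at least $\pi k-o(1)$.

Finally, $\det(C\e^{At}B)$ is an output of the linear system that $A$ induces on $\bigwedge^r\R^n$. Its eigenvalues are sums of $r$ eigenvalues of $A$. If they are real, the output solves a constant-coefficient equation of order $\binom nr$ with real characteristic roots. By Rolle's theorem, it vanishes identically or has at most $\binom nr-1$ real zeros.
\end{proof}

Thus $L^*(n,r)$ is finite and is an integer multiple of $\pi$. A combination of $n$ distinct real exponentials can change sign $n-1$ times, so $L^*(n,1)=\pi(n-1)$. If the eigenvalues are $a,a+\gamma,\dots,a+(n-1)\gamma$ with $\gamma>0$, the determinant is an exponential times a polynomial of degree at most $\nu$ in $\e^{\gamma t}$. The length is then at most $\pi\nu$. For other spectra, this bound already fails when $n=4$.

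\begin{exmp}
Let $A=\mathrm{diag}(0,1,2,4)$ and
\begin{align*}
C=\begin{bmatrix}1&0&2&1\\0&1&1&3\end{bmatrix},\quad
B^\top=\begin{bmatrix}1&0&19&31\\0&1&-11&-18\end{bmatrix}.
\end{align*}
With $z=\e^t$, the Cauchy--Binet formula shows that $\det(C\e^{At}B)$ equals
\begin{align*}
z(1-11z+38z^2-54z^3+31z^4-5z^5).
\end{align*}
Its signs at $z=\frac1{10},\frac14,\frac12,\frac34,2,5$ are $+,-,+,-,+,-$. Replacing $B$ by $\e^{-3A}B$ moves these points to positive times. Because $\binom42-1=5$, we obtain $L^*(4,2)=5\pi>\pi\nu$.
\end{exmp}

\subsection{Superpolynomial Length from Random Initial Values}

We construct an Oja flow whose subspace displays the first $m$ digits of the time $t$. The first step is a path optimization problem whose optimal endpoint is a prescribed digit. The second step converts it into a matrix of exponentials. The third step makes most solutions of \eqref{eq:oja} follow the column space of that matrix.

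Fix integers $m\ge1$ and $w\ge2$, and put
\begin{align*}
W:=mw,\quad b:=4w,\quad q:=9bW=36mw^2.
\end{align*}
Let $\mathcal W:=\{0,\dots,W-1\}$ and $\mathcal D:=\{0,\dots,w-1\}^m$. For $d=(d_1,\dots,d_m)\in\mathcal D$, set $d_0:=0$ and
\begin{align*}
\mathcal T_d:=\sum_{i=1}^md_ib^{-i}+\Big[\frac{b^{-m}}8,\frac{b^{-m}}4\Big].
\end{align*}
These intervals are disjoint. For $t\in\mathcal T_d$, define $\theta_k:=b^k(t-\sum_{i=1}^kd_ib^{-i})$. Then
\begin{align}
\theta_0=t,\qquad b\theta_{k-1}=d_k+\theta_k,\qquad 0<\theta_k\le\tfrac14, \label{eq:theta}
\end{align}
where the last bound follows by downward induction from $k=m$ to $k=0$.

A {\em path of level $k$} is a sequence $p=(p_1,\dots,p_{2^k})$ in $\mathcal W$. We denote its last entry by $p_*$. A {\em weight of level $k$} is a function
\begin{align*}
g(p,t)=t\sum_{\ell=1}^{2^k}a_\ell p_\ell+\sum_{\ell=1}^{2^k-1}c_\ell(p_\ell,p_{\ell+1}),
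\end{align*}
where $a_\ell\in\R$ and $c_\ell:\mathcal W^2\to\R$.

\begin{lemma}\label{lem:counter}
Let $0\le k\le m$, $s>0$, and $|\alpha|\le s$. There is a weight $g$ of level $k$, with $|a_\ell|\le q^ks$ and $|c_\ell|\le q^ksW^2$, that has the following property. For every $d\in\mathcal D$ and $t\in\mathcal T_d$, there is a number $\gamma$ such that:
\begin{enumerate}
\item Every path satisfies
\begin{align}
g(p,t)\le\gamma+\alpha\theta_kp_*-sW\,\mathbf 1[p_*-p_1\ne d_k]. \label{eq:counter}
\end{align}
\item For every integer $j$ with $0\le j\le W-1-k(w-1)$, equality holds for some path with $p_1=j$ and $p_*=j+d_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, take $g=\alpha tp_1$ and $\gamma=0$. For $k\ge1$, put
\begin{align*}
\mu:=4sW,\quad \alpha':=-2\mu b,\quad \alpha'':=(2\mu+\alpha)b.
\end{align*}
Both $|\alpha'|$ and $|\alpha''|$ are at most $qs$. Let $g'$ and $g''$ be weights of level $k-1$ for the parameters $(qs,\alpha')$ and $(qs,\alpha'')$, with corresponding numbers $\gamma'$ and $\gamma''$.

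Write a path $p$ of level $k$ as $p'$ followed by the reversal of $p''$, so that $p_1=p'_1$ and $p_*=p''_1$. Its two middle entries are $x:=p'_*$ and $y:=p''_*$. Define
\begin{align*}
g(p,t)&:=g'(p',t)+g''(p'',t)+c(x,y),\\
c(x,y)&:=-\mu(y-x)^2-\alpha y(y-x).
\end{align*}
Because $|c|\le5sW^3\le qsW^2$, the coefficient bounds hold.

Let $u:=b\theta_{k-1}=d_k+\theta_k$ and $\Delta:=y-x-d_k$. Completing the square gives
\begin{align*}
&\theta_{k-1}(\alpha'x+\alpha''y)+c(x,y)\\
&=\mu u^2-\mu(\Delta-\theta_k)^2-\alpha y(\Delta-\theta_k)\\
&=\mu(u^2-\theta_k^2)+\alpha\theta_ky-\{\mu(\Delta^2-2\Delta\theta_k)+\alpha y\Delta\}.
\end{align*}
The term in braces vanishes if $\Delta=0$. Otherwise $\Delta$ is a nonzero integer, and \eqref{eq:theta} shows that this term is at least $|\Delta|(\mu/2-sW)\ge sW$.

Put $\chi':=\mathbf 1[x-p_1\ne d_{k-1}]$ and $\chi'':=\mathbf 1[y-p_*\ne d_{k-1}]$. Because $|y-p_*-d_{k-1}|\le2W$,
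\begin{align*}
\alpha\theta_ky\le\alpha\theta_k(p_*+d_{k-1})+\tfrac12sW\chi''.
\end{align*}
Set $\gamma:=\gamma'+\gamma''+\mu(u^2-\theta_k^2)+\alpha\theta_kd_{k-1}$. Combining these estimates with \eqref{eq:counter} for $g'$ and $g''$ yields
\begin{align*}
g(p,t)\le{}&\gamma+\alpha\theta_kp_*\\
&-sW\big(\mathbf 1[\Delta\ne0]+q\chi'+(q-\tfrac12)\chi''\big).
\end{align*}
If all three indicators vanish, then $p_*-p_1=y-x=d_k$. This proves statement 1.

For statement 2, note that $j$ and $j+d_k$ are both admissible starting points at level $k-1$. Take $p'$ and $p''$ that attain equality from these two points, respectively. Then $\Delta=\chi'=\chi''=0$, and every inequality above is an equality.
\end{proof}

Next, we replace the maximum over paths by a sum of exponentials. We encode the resulting matrix product in one larger matrix, as in the usual reduction of products to determinants \cite{valiant}. For $\eta\in(0,1/4)$, put
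\begin{align*}
\beta:=2^m+\ln(1/\eta),\qquad \Theta:=2^m\beta q^mW^2.
\end{align*}
All constants implied by $O(\Theta)$ below are absolute. Note that $1/\eta\le\e^\Theta$.

\begin{lemma}\label{lem:matrix}
Let $r\ge2^{m+1}W$ and $n_1:=r+m(W-1)$. There are a diagonal $D\in\R^{n_1\times n_1}$, matrices $F_0,F_1\in\R^{n_1\times r}$, and matrices $Q_d\in\St(r,n_1)$, $d\in\mathcal D$, such that:
\begin{enumerate}
\item The columns of $Q_d$ are coordinate vectors, and different $d$ give different column spaces.
\item With $F(t):=F_0+\e^{Dt}F_1$, for every $d$ and $t\in\mathcal T_d$ there is $R\in\R^{r\times r}$ with $\|F(t)R-Q_d\|\le2\eta$.
\item $\|F_0\|$, $\|F_1\|$, $\e^{\|D\|}$, and $\|R\|$ are at most $\e^{O(\Theta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k\in\{1,\dots,m\}$, let $h:=2^k$, and take $g$ from Lemma~\ref{lem:counter} with $s=1$ and $\alpha=0$. Index the coordinates of $\R^W$ by $\mathcal W$. Define
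\begin{align*}
E_\ell(t)&:=\mathrm{diag}(\e^{\beta a_\ell jt})_{j\in\mathcal W},& H_\ell&:=E_\ell(t)T_\ell,\\
T_1&:=e_0\in\R^{W\times1},& (T_{\ell+1})_{ij}&:=\e^{\beta c_\ell(j,i)}.
\end{align*}
The $i$th entry of $z:=H_h\cdots H_1$ is the sum of $\e^{\beta g(p,t)}$ over the paths from $0$ to $i$.

Let $t\in\mathcal T_d$. The starting point $j=0$ is admissible in Lemma~\ref{lem:counter}, so $z_{d_k}\ge\e^{\beta\gamma}$ and
\begin{align}
\sum_{i\ne d_k}z_i\le W^h\e^{\beta(\gamma-W)}\le\eta z_{d_k}. \label{eq:dominant}
\end{align}
The coefficient bounds give $\|H_\ell\|\le\exp(2\beta q^mW^2)$. Hence every product of consecutive $H_\ell$ has norm at most $\e^{2\Theta}$. They also give $\beta|g|\le2\Theta$, and so $z_{d_k}\ge\e^{-2\Theta}$.

Put $\rho:=\eta2^{-m}\e^{-2\Theta}$. Let $F^{(k)}(t)$ be the matrix that maps $(y_0,\dots,y_{h-1})\in\R\times(\R^W)^{h-1}$ to
\begin{align*}
(y_1-H_1y_0,\ \dots,\ y_{h-1}-H_{h-1}y_{h-2},\ \rho H_hy_{h-1}).
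\end{align*}
It is a constant matrix plus $\bd(E_1(t),\dots,E_h(t))$ times a constant matrix. Let $R^{(k)}$ map $(x_0,\dots,x_{h-1})$ to the vector defined by
\begin{align*}
y_0=x_0/(\rho z_{d_k}),\qquad y_\ell=x_\ell+H_\ell y_{\ell-1}.
\end{align*}
Then $\|R^{(k)}\|\le\e^{O(\Theta)}$, and $F^{(k)}(t)R^{(k)}x$ equals
\begin{align*}
\Big(x_1,\dots,x_{h-1},\ \frac{x_0z}{z_{d_k}}+\rho\sum_{\ell=1}^{h-1}H_h\cdots H_{\ell+1}x_\ell\Big).
\end{align*}
By \eqref{eq:dominant} and the choice of $\rho$, this map is within $2\eta$ of the isometry $x\mapsto(x_1,\dots,x_{h-1},x_0e_{d_k})$.

The matrix $F^{(k)}$ has $(2^k-1)W+1$ columns and $W-1$ more rows than columns. The total number of columns over $k=1,\dots,m$ is at most $2^{m+1}W\le r$. Take $F:=\bd(F^{(1)},\dots,F^{(m)},I)$, where the identity block brings the number of columns to $r$. Assemble $R$ and $Q_d$ in the same way. The column space of $Q_d$ determines every $d_k$, and the remaining statements hold blockwise.
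\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lower}
Let $m\ge1$, $w\ge2$, $r\ge2^{m+1}mw$, $n\ge4r$, and $\delta\in(0,1/4)$. Put $N:=w^m$. There are an upper triangular $A\in\R^{n\times n}$, equilibria $\bar U_d$ of \eqref{eq:oja} indexed by the $N$ elements $d\in\mathcal D$, and a set $\Omega\subset\St(r,n)$ of uniform probability at least $1-\delta$ such that:
\begin{enumerate}
\item The eigenvalues of $A$ are real, any two differ by at least $1$, and $A+A^\top>0$.
\item The projectors $P_d:=\bar U_d\bar U_d^\top$ satisfy $\|P_d-P_{d'}\|=1$ for $d\ne d'$.
\item For each $d$, there is a time $t_d$ such that $\|P(t_d)-P_d\|\le\delta$ for all $U_0\in\Omega$. In particular,
\begin{align*}
L(A,U_0)\ge(1-2\delta)(N-1),\qquad U_0\in\Omega.
\end{align*}
\item $\ln\kappa(A)\le(c_0m)^mw^2N^2\ln(n/\delta)$ for an absolute constant $c_0$.
\end{enumerate}
\end{thm}

\begin{proof}
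Apply Lemma~\ref{lem:matrix} with $\eta:=\delta/4$. Because $mW\le2^{m-1}W\le r/4$, we have $2n_1+r\le n$. Split the coordinates of $\R^n$ into four blocks of sizes $n_1$, $n_1$, $r$, and $n-2n_1-r$. Let $U_3\in\R^{r\times r}$ be the third block of $U_0$. Let $\Omega$ be the compact set on which $U_3$ is invertible and $\|U_3^{-1}\|\le(2n/\delta)^3$.

{\em Probability of $\Omega$.}
A uniform $U_0$ can be written as $G(G^\top G)^{-1/2}$ with $G\in\R^{n\times r}$ Gaussian. Then $\|U_3^{-1}\|\le\|G\|_F\|G_3^{-1}\|_F$, where $G_3$ is the third block of $G$. By Markov's inequality, $\|G\|_F^2\le2nr/\delta$ except with probability $\delta/2$. The norm of a row of $G_3^{-1}$ is the reciprocal of the distance from one column of $G_3$ to the span of the others. This distance is distributed as the modulus of a standard normal variable, so it is less than $\delta/(2r)$ with probability at most $\delta/(2r)$. Thus $\|G_3^{-1}\|_F\le2r^{3/2}/\delta$ except with probability $\delta/2$. The product of the two bounds is at most $(2n/\delta)^3$, so $\Pr(\Omega)\ge1-\delta$.

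{\em Construction of $A$.}
For $M>1$, let
\begin{align*}
\Psi_0&:=\begin{bmatrix}I&I&-M^2(F_0+F_1)\\0&M^{-1}I&-MF_1\\0&0&I_r\end{bmatrix},\\
\Psi_0^{-1}&=\begin{bmatrix}I&-MI&M^2F_0\\0&MI&M^2F_1\\0&0&I_r\end{bmatrix}.
\end{align*}
Choose $\lambda>0$ such that $\e^{-\lambda t}\le1/M$ for $t\ge b^{-m}/8$. Set
\begin{align*}
\Psi:=\bd(\Psi_0,I),\quad \Lambda:=\bd(0,D,-\lambda I_r,0),
\end{align*}
and $A:=\Psi\Lambda\Psi^{-1}$. Then $\e^{At}$ is the direct sum of an identity matrix and
\begin{align*}
\begin{bmatrix}
I&M(\e^{Dt}-I)&M^2(F(t)-\e^{-\lambda t}F(0))\\
0&\e^{Dt}&M(\e^{Dt}-\e^{-\lambda t}I)F_1\\
0&0&\e^{-\lambda t}I_r
\end{bmatrix}.
\end{align*}
Put $\bar U_d:=[Q_d^\top,0]^\top\in\St(r,n)$. Its columns are among the first $n_1$ columns of $\Psi$. They are therefore eigenvectors of $A$, and $\bar U_d$ is an equilibrium. The $P_d$ are distinct diagonal projectors, which gives statement 2.

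{\em Visits to the equilibria.}
Let $t\in\mathcal T_d$. Up to an error of norm at most $\e^{O(\Theta)}/M$, the matrix $M^{-2}\e^{At}$ has $F(t)$ in block $(1,3)$ and zeros elsewhere. For $U_0\in\Omega$ and the matrix $R$ of Lemma~\ref{lem:matrix}, put $Y:=M^{-2}\e^{At}U_0U_3^{-1}R$. Then
\begin{align*}
\|Y-\bar U_d\|\le2\eta+\e^{O(\Theta)}(2n/\delta)^3/M.
\end{align*}
Take $M:=\e^{c_1\Theta}(2n/\delta)^3$, with an absolute constant $c_1$ large enough that the right side is at most $3\eta$. By \eqref{eq:span}, $P(t)Y=Y$. Because $P(t)$ and $P_d$ have the same rank,
\begin{align}
\|P(t)-P_d\|=\|(I_n-P(t))\bar U_d\|\le3\eta. \label{eq:visit}
\end{align}

{\em Separation of the eigenvalues.}
Keep $\Psi$ fixed and perturb the diagonal of $\Lambda$ so that its entries are distinct. By compactness of $\Omega\times\bigcup_d\mathcal T_d$, a sufficiently small perturbation preserves \eqref{eq:visit} with $4\eta=\delta$ in place of $3\eta$. Next, multiply $A$ by a large positive number and add a large multiple of $I_n$. These two operations only rescale time, and they give statement 1. The matrix remains upper triangular with eigenvector matrix $\Psi$, so the $\bar U_d$ remain equilibria.

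Choose $t_d$ in the rescaled interval $\mathcal T_d$. The $N$ projectors $P(t_d)$ are pairwise at least $1-2\delta$ apart, so \eqref{eq:Pspeed} gives the length bound in statement 3.

Finally, $\|\Psi\|\|\Psi^{-1}\|\le M^4\e^{O(\Theta)}$, and
\begin{align*}
\Theta=2^m\big(2^m+\ln(4/\delta)\big)(36m)^mN^2m^2w^2.
\end{align*}
This gives statement 4.
\end{proof}

\begin{cor}\label{cor:lower}
For all large $n$ and $r=\lfloor n/4\rfloor$, there is $A\in\R^{n\times n}$ with distinct real eigenvalues such that a uniformly random $U_0$ satisfies
\begin{align*}
L(A,U_0)\ge n^{\frac14\log_2n-O(\log\log n)}
\end{align*}
with probability at least $1-1/n$. Moreover, for all constants $c>0$ and $0\le\vartheta<1/2$, the bound $L(A,U_0)\le n^c(1+\log\kappa(A))^\vartheta$ fails on the same event for all large $n$.
\end{cor}

\begin{proof}
In Theorem~\ref{thm:lower}, take $\delta=1/n$, $m=\lfloor\frac12\log_2r\rfloor$, and $w=\lfloor r/(2^{m+1}m)\rfloor$. Then
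\begin{align*}
\log_2N=\tfrac14(\log_2n)^2-O(\log n\log\log n).
\end{align*}
The quantities $n$, $w$, and $(c_0m)^m$ are all $N^{o(1)}$. Hence $\log\kappa(A)\le N^{2+o(1)}$, and the proposed bound is at most $N^{2\vartheta+o(1)}=o(N)$.
\end{proof}

\begin{remark}
The matrices in Theorem~\ref{thm:lower} satisfy the gap condition of Proposition~\ref{prop:TO} at every index. They also satisfy the positivity condition under which \cite[Thm.~9]{TO} makes the Stiefel manifold attractive. The effect is not limited to $r$ proportional to $n$. The same choice of $m$ and $w$ gives $N=r^{(1/4-o(1))\log_2r}$ for every $n\ge4r$, which is superpolynomial in $n$ whenever $(\log r)^2/\log n\to\infty$.
\end{remark}

\subsection{Upper Bound in Terms of the Condition Number}

A change of coordinates can distort lengths by a factor as large as its condition number. The next theorem shows that the length of an Oja trajectory nevertheless grows at most logarithmically with $\kappa(A)$. The proof changes coordinate patches along the trajectory, a device also used in numerical integration \cite{ledoux}.

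\begin{thm}\label{thm:upper}
If $A\in\R^{n\times n}$ is diagonalizable and has real eigenvalues, then every $U_0\in\St(r,n)$ satisfies
\begin{align*}
L(A,U_0)\le\pi r(\nu+1)^2\big(3\nu+4+2\log_2\kappa(A)\big).
\end{align*}
\end{thm}

\begin{proof}
Write $A=\Psi\Lambda\Psi^{-1}$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ and $\lambda_1\ge\dots\ge\lambda_n$. Scale $\Psi$ so that $\|\Psi^{-1}\|=1$, and put $\kappa:=\|\Psi\|$. Let $K(t):=\e^{\Lambda t}\Psi^{-1}U_0$.

For a set $\mathcal I$ of $r$ row indices such that the submatrix $K_{\mathcal I}$ is invertible, put $X:=KK_{\mathcal I}^{-1}$ and label its columns by $\mathcal I$. The rows of $X$ in $\mathcal I$ form an identity matrix. Its $\nu$ other entries are
\begin{align*}
x_{ij}(t)=x_{ij}(0)\e^{(\lambda_i-\lambda_j)t},\qquad i\notin\mathcal I,\ j\in\mathcal I.
\end{align*}
The matrices $Y:=\Psi X$ and $U$ have the same column space.

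{\em Step 1: Bounded coordinates.}
Start with a set $\mathcal I$ that maximizes $|\det K_{\mathcal I}(0)|$. By Cramer's rule, $|x_{ij}(0)|\le1$. Stage $s=0,1,\dots$ begins with all $|x_{ij}|\le2^s$. It ends at the first time, if any, at which an entry with $\lambda_i>\lambda_j$ has modulus $2^s$. The other entries do not grow, so the bound $2^s$ holds throughout the stage.

At the end of the stage, replace $j$ by $i$ in $\mathcal I$. The new entries are $1/x_{ij}$, $-x_{il}/x_{ij}$, $x_{kj}/x_{ij}$, and $x_{kl}-x_{kj}x_{il}/x_{ij}$, all of modulus at most $2^{s+1}$. Because $i<j$, the sum of the indices in $\mathcal I$ decreases, which can happen at most $\nu$ times. There are thus at most $\nu+1$ stages, and $|x_{ij}|\le2^\nu$ in all of them.

{\em Step 2: Removal of small entries.}
Let $\tau:=(5\kappa^24^\nu)^{-1}$. Cut each stage where some $|x_{ij}|$ crosses $\tau$. By monotonicity, this gives at most $(\nu+1)^2$ intervals in total. On such an interval $J$, let $\tilde X$ be obtained from $X$ by setting to zero the $x_{ij}$ whose modulus is at most $\tau$ throughout $J$. The retained entries have modulus in $[\tau,2^\nu]$ on $J$. Put $\tilde Y:=\Psi\tilde X$.

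Every matrix on the segment from $Y$ to $\tilde Y$ has smallest singular value at least $1$. The differentials
\begin{align*}
dY^+&=-Y^+dY\,Y^++(Y^\top Y)^{-1}dY^\top(I_n-YY^+),\\
d(YY^+)&=\Xi+\Xi^\top,\qquad \Xi:=(I_n-YY^+)dY\,Y^+,
\end{align*}
therefore have norm at most $2\|dY\|$ on this segment. Hence the speeds \eqref{eq:speed} of $Y$ and $\tilde Y$ differ by at most
\begin{align*}
\|\dot Y-\dot{\tilde Y}\|_F+4\|Y-\tilde Y\|\,\|\dot{\tilde Y}\|_F.
\end{align*}
Here $\|Y-\tilde Y\|\le\kappa\sqrt\nu\,\tau$. Each $x_{ij}$ is monotone and has constant sign. Thus the integrals over $J$ of the two Frobenius norms are at most $\kappa\nu\tau$ and $\kappa\nu2^\nu$, respectively. Using $\nu^{3/2}\le2^\nu$, we obtain
\begin{align}
\len(Y;J)\le\len(\tilde Y;J)+1. \label{eq:trunc}
\end{align}

{\em Step 3: Counting zeros.}
If $J$ is unbounded, the retained entries are constant and $\len(\tilde Y;J)=0$. Otherwise, let $t_0$ be the midpoint of $J$ and $|J|>0$ its length. Each retained entry satisfies $\e^{|\lambda_i-\lambda_j||J|}\le2^\nu/\tau$. On the complex disk $|\zeta-t_0|\le|J|$, its modulus is therefore at most
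\begin{align*}
2^\nu(2^\nu/\tau)^{1/2}=\sqrt5\,\kappa\,2^{5\nu/2}.
\end{align*}
It follows that $\|\tilde Y(\zeta)\|\le\Gamma:=4\kappa^28^\nu$ on this disk. The same bound holds for $\hat Y(\zeta):=\tilde Y(\zeta)(\tilde Y(t_0)^\top\tilde Y(t_0))^{-1/2}$, and $\hat Y(t_0)\in\St(r,n)$.

Let $f(\zeta):=\det(G\hat Y(\zeta))$ with $G\in\R^{r\times n}$ Gaussian. The maximal minors of $G$ are uncorrelated and have mean zero and second moment $r!$. The Cauchy--Binet formula gives $\E|f(\zeta)|^2\le r!\,\Gamma^{2r}$, so
\begin{align*}
\E\log_2|f(\zeta)|\le\tfrac12\log_2r!+r\log_2\Gamma.
\end{align*}
At the center, $f(t_0)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_r^2$. Concavity of the logarithm gives $\E\log_2(\chi_k^2/k)\ge\E\log_2\chi_1^2=-1.83\ldots$, and hence
\begin{align*}
\E\log_2|f(t_0)|\ge\tfrac12\log_2r!-r.
\end{align*}
By Jensen's formula, the number of zeros of $f$ in $|\zeta-t_0|\le|J|/2$ is at most the mean of $\log_2|f|$ on the circle $|\zeta-t_0|=|J|$ minus $\log_2|f(t_0)|$. Its expectation is thus at most $r(\log_2\Gamma+1)$. Lemma~\ref{lem:crofton} yields
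\begin{align*}
\len(\tilde Y;J)\le\pi r(3\nu+3+2\log_2\kappa).
\end{align*}
Combine this with \eqref{eq:trunc}, sum over the intervals, and take the infimum over $\Psi$.
\end{proof}

For symmetric matrices $\kappa(A)=1$, so the length is polynomial in $n$ for every spectrum and every initial value. Corollary~\ref{cor:lower} therefore separates the symmetric and non-symmetric flows, even though their convergence exponents agree.

\begin{remark}
Suppose that the eigenvalues are real and differ pairwise by at least $\gamma>0$. The spectral projectors $\prod_{j\ne i}(A-\lambda_jI_n)/(\lambda_i-\lambda_j)$ have norm at most $(2\|A\|/\gamma)^{n-1}$. Taking unit eigenvectors gives $\kappa(A)\le n(2\|A\|/\gamma)^{n-1}$. Hence the length is polynomial in $n$ and $\log(2\|A\|/\gamma)$. By Corollary~\ref{cor:lower}, the second parameter cannot be omitted.
\end{remark}

\subsection{Upper Bounds in Terms of the Dimension Alone}

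A gap remains between Corollary~\ref{cor:lower} and the bound $L^*(n,r)\le\pi(\binom nr-1)$ of Theorem~\ref{thm:exact}. A quasi-polynomial upper bound would prove Valiant's permanent-versus-determinant conjecture over $\R$, as the next proposition shows.

\begin{prop}\label{prop:barrier}
If $\max_rL^*(n,r)\le2^{n^{o(1)}}$, then the $k\times k$ permanent cannot be written, for all $k$, as the determinant of a matrix of size $k^{O(1)}$ whose entries are real affine functions of the variables.
\end{prop}

\begin{proof}
Suppose that it can. The polynomials
\begin{align*}
h_k(y):=\sum_{\epsilon\in\{0,1\}^k}\ \prod_{i,j=0}^{k-1}\big(1+\epsilon_i\epsilon_j(y_{ij}-1)\big)
\end{align*}
are Boolean sums of formulas of polynomial size. By Valiant's theorem \cite{valiant}, every such family is obtained from permanents of polynomial size by substituting variables and constants. Thus $h_k$ is the determinant of an affine matrix of size $r=k^{O(1)}$.

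Substitute $y_{ij}=\exp(-2^{i+j})$ for $i\ne j$ and $y_{ii}=\pm\exp(2^{i+1}t-4^i)$, with the minus sign only for $i=0$. Writing $x=\sum_i2^i\epsilon_i$, we obtain
\begin{align*}
\e^{t^2}\sum_{x=0}^{2^k-1}(-1)^x\e^{-(x-t)^2}=\det\Big(M_0+\sum_{i=1}^k\e^{2^it}M_i\Big)
\end{align*}
for some $M_i\in\R^{r\times r}$. Because $2\sum_{j\ge1}\e^{-j^2}<1$, the left side alternates in sign at $t=0,1,\dots,2^k-1$. The right side is $\det(C\e^{At}B)$ for a real diagonal $A$ of size $n=(k+1)r$. Theorem~\ref{thm:exact} gives $L^*(n,r)\ge\pi(2^k-1)$ with $n=k^{O(1)}$, which contradicts the hypothesis.
\end{proof}

\section{Applications to Control Problems}
\label{sec:app}

\subsection{Limits of Rate Scheduling}
\label{sec:rate}

A natural way to accelerate the flow is to decrease $\varepsilon$ whenever the solution moves slowly. One may also rotate the basis, as in the continuous-time reduced QR algorithm discussed in \cite[\S II-C]{TO}. Both modifications are covered by
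\begin{align}
\varepsilon(t)\frac{d}{dt}U=(I_n-UU^\top)AU+US(t), \label{eq:sched}
\end{align}
where $\varepsilon(t)>0$ and $S(t)=-S(t)^\top$ are continuous and $\int_0^\infty dt/\varepsilon(t)=\infty$. They may depend on $A$ and $U_0$.

\begin{prop}\label{prop:rate}
Let $A$, $\Omega$, $N$, and $\delta$ be as in Theorem~\ref{thm:lower}, and let $U(t)$ solve \eqref{eq:sched} with $U_0\in\Omega$.
\begin{enumerate}
\item Suppose that $\|\dot U\|_F\le v$ at all times and that $\|P(t)-\bar P\|\le1/4$ for some $\bar P$ and all $t\ge T$. Then $T\ge(1-2\delta)(N-2)/v$.
\item If every $P(t)$ is within distance $1/4$ of a given set of projectors, then this set has at least $N$ elements.
\end{enumerate}
\end{prop}

\begin{proof}
The term $US$ cancels in $\dot P$, so $P$ traces the same curve as for \eqref{eq:oja}. This curve contains $N$ points that are pairwise at least $1-2\delta>1/2$ apart. A ball of radius $1/4$ contains at most one of them, which proves statement 2. In statement 1, at least $N-1$ of these points are reached before time $T$, and $\|\dot P\|=\|(I_n-P)\dot U\|\le v$.
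\end{proof}

Thus an adaptive integrator whose iterates resolve the trajectory to accuracy $1/4$ needs at least $N$ iterates, whatever its order. The proposition does not restrict methods that leave the trajectory or skip parts of it.

\subsection{Breakdowns of Two-Sided Model Reduction}

Let $U(t)$ and $V(t)$ solve the Oja flows for $A$ and $A^\top$. The minimal reduced models in \cite[Prop.~22]{TO} use the inverse of $V^\top U$, which exists at the dominant equilibria under the gap condition \cite[Lemma~19]{TO}. At finite times it need not exist \cite{ohki}. We call a sign change of $\det(V(t)^\top U(t))$ a {\em breakdown}.

\begin{prop}\label{prop:breakdown}
Let $A\in\R^{n\times n}$.
\begin{enumerate}
\item The supremum of the number of breakdowns over $U_0,V_0\in\St(r,n)$ is $Z_r(A)$.
\item For fixed $U_0$ and uniformly random $V_0$, the expected number of breakdowns is at least $L(A,U_0)/\pi$.
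\item For the matrices of Corollary~\ref{cor:lower} and independent uniform $U_0,V_0$, the expected number is at least $n^{(1/4-o(1))\log_2n}$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:span}, $\det(V(t)^\top U(t))$ has the sign of $\det(V_0^\top\e^{2At}U_0)$. Orthonormalizing full-rank $B$ and $C^\top$ multiplies $\det(C\e^{At}B)$ by a nonzero constant. This proves statement 1. A Gaussian $G\in\R^{r\times n}$ can be written as $(GG^\top)^{1/2}V_0^\top$ with $V_0$ uniform, so statement 2 follows from Lemma~\ref{lem:crofton}. Averaging over $U_0$ gives statement 3.
\end{proof}

Together with Theorem~\ref{thm:exact}, this shows that the worst-case length over all real coordinate systems is exactly $\pi$ times the worst-case number of breakdowns.

\section{Conclusion}

The asymptotic theory of the Oja flow extends from symmetric to general matrices, but polynomial bounds on the length in terms of the dimension do not. There are matrices with simple real eigenvalues for which most trajectories pass close to superpolynomially many separated equilibria. For diagonalizable matrices with real eigenvalues, such behavior requires the logarithm of the eigenvector condition number to be superpolynomial as well. For an arbitrary real matrix, the worst case over its similarity class is determined by sign changes of impulse response determinants.

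Two quantities are not determined here. For $r=\lfloor n/4\rfloor$, the worst-case length lies between $n^{(1/4-o(1))\log_2n}$ and $\pi(\binom nr-1)$. The optimal exponent of $1+\log\kappa$, with a polynomial prefactor in $n$, lies between $1/2$ and $1$.

\end{document}
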